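\documentclass[onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Classification of evolutionarily stable cooperation by third-order norms\\ in indirect reciprocity under private assessment with rare errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In indirect reciprocity, people help those whom they consider good. When reputations are public, the social norms that stabilize cooperation are known. When they are private, Fujimoto and Ohtsuki showed that four of the ``leading eight'' norms resist unconditional cooperators and defectors if the benefit-cost ratio satisfies $1<b/c<2$, action errors are absent, and assessment errors are rare. We solve the corresponding problem for all $4096$ deterministic third-order strategies, admitting every stochastic third-order strategy, subject to the same errors, as a mutant. We use their infinite-population model, in which everyone observes every interaction, and let the action and assessment error rates vanish with a finite limiting ratio $r$. Up to exchanging the labels good and bad, and apart from finitely many values of $b/c$, only seven strategies can sustain stable and asymptotically full cooperation. We find the exact range of $b/c$ for each. Only two of them, L1 and L3, belong to the leading eight. Outside the exceptional values, such cooperation is possible if and only if $b/c<2+r$.
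\end{abstract}

\maketitle

\section{Introduction}

People often help strangers who cannot return the favor. Indirect reciprocity explains this by reputations: a helper is judged good, and is later helped by somebody else~\cite{NS}. The outcome depends on the social norm by which actions are judged. A third-order norm uses the donor's action, the recipient's reputation, and the donor's previous reputation.

For public reputations, the stable norms are well understood. Ohtsuki and Iwasa found the ``leading eight'', L1--L8~\cite{OI04,OI06}. Murase and Hilbe characterized the cooperative stable norms for rare errors and added the ``secondary sixteen''~\cite{MH23}. Exact conditions for positive error rates are also available~\cite{GHM}.

Private assessment is harder, because one disagreement can produce further disagreements~\cite{Hilbe}. Fujimoto and Ohtsuki described a population by the distribution of the fraction of observers who approve of an individual~\cite{FO22}. They compared the sixteen second-order norms and found that L3 (Simple Standing) can be stable among them~\cite{FO23}. They then treated the leading eight, with unconditional cooperators (ALLC) and defectors (ALLD) as mutants~\cite{FO24}. Their analytical result is that L1, L3, L4, and L7 resist both mutants for $1<b/c<2$, when there is no action error and the assessment error tends to zero. Numerically, L2 and L5 resist them over a wider range. Other mutants, and the remaining third-order norms, were left as open problems.

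Murase and Hilbe showed that L3 also resists stochastic changes of its second-order action rule in the same range, and that stability requires correlated opinions~\cite{MH24a}. They have also simulated evolution among all third-order norms~\cite{MH24b}. Perret, Krellner, and Han carried out an exhaustive invasion analysis in a different analytical model, where stable strategies disappear once errors occur~\cite{PKH}. To our knowledge, no classification has been proved for the model of Ref.~\cite{FO24}.

This study gives that classification for rare errors (Theorem~\ref{main}). The wild-type may be any deterministic third-order strategy, the mutant may change both its norm and its action rule stochastically, and both kinds of error are allowed. We assume no rate at which cooperation approaches one. We obtain seven strategies, and their exact stability ranges up to finitely many values of $b/c$.

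\section{A model}

A donor and a recipient are drawn from a large population. The donor either cooperates (C), paying $c>0$ to give $b>c$, or defects (D). Everyone observes the action and privately updates an opinion of the donor, good (G) or bad (B). The donor also updates its self-reputation. We write $0$ for G and C, and $1$ for B and D.

A strategy has twelve entries. Suppose that an individual holds opinion $i$ of the recipient and opinion $j$ of the donor. As an observer, it intends to assign B with probability $g_{ij}$ after C, and with probability $d_{ij}$ after D. If it is the donor itself, it intends to defect with probability $a_{ij}$. We put $\nu^0=g$ and $\nu^1=d$, call $(A,i,j)$ the \emph{context} of an assessment after action $A$, and write $g(x,y)$, $d(x,y)$, $a(x,y)$ for the bilinear extensions to $[0,1]^2$. Wild-types have entries in $\{0,1\}$, and mutants have entries in $[0,1]$. The \emph{mirror} of a strategy is obtained by exchanging G and B throughout. It behaves identically.

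An intended action is reversed with probability $\eta$, and an intended assessment with probability $\eps>0$. These are $e_1$ and $e_2$ in Ref.~\cite{FO24}. Errors are independent, and assessments, including the donor's own, refer to the actual action. Let $\mu=1-2\eps$. We fix $b$, $c$, and $r\in[0,\infty)$, and consider a sequence of error rates with
\begin{equation}\label{limit}
\eps\to0,\qquad \eta/\eps\to r .
\end{equation}
All asymptotic notation refers to this sequence.

\section{Analysis of reputation structure}

\subsection{Mathematical framework}

We work with the infinite-population form of the equilibrium equation of Ref.~\cite{FO24}. The state of an individual is $(x,S)$. Here $x\in[0,1]$ is its \emph{badness}, the fraction of wild-types who consider it bad, and $S\in\{0,1\}$ is its self-reputation.

Draw a recipient with badness $x$ and a donor with state $(y,S)$ independently from a law $\phi$. The donor's opinion $X_0$ of the recipient is Bernoulli$(x)$. Its action $A$ is $a(X_0,S)$, reversed with probability $\eta$. Its new state is
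\begin{equation}\label{update}
x^+=\eps+\mu\,\nu^A(x,y),\qquad S^+=\nu^A(X_0,S)\ \text{reversed with probability }\eps .
\end{equation}
We call $\phi$ an \emph{equilibrium} if $(x^+,S^+)$ again has law $\phi$. One exists by the Schauder--Tychonoff theorem. We do not assume uniqueness.

Let $X$ and $Z$ be the opinions that one further wild-type observer holds of the recipient and the donor. Given the states, they are independent Bernoulli$(x)$ and Bernoulli$(y)$ variables. We write
\[
m=\E x,\qquad \tau=\E S,\qquad w(x)=x(1-x),\qquad v=\E w(x)=\P(X_0=1,X=0).
\]
The defection rate is $\delta=\eta+(1-2\eta)a(m,\tau)$.

\subsection{Forgiving and standard strategies}

We abbreviate $\theta=d_{01}$, $\gamma=d_{11}$, and $\alpha=a_{01}$. A deterministic strategy is \emph{forgiving} if
\[
g_{00}=g_{01}=0,\quad d_{00}=1,\quad a_{00}=0,\quad a_{10}=1,\quad (\theta,\alpha)\ne(1,1).
\]
It is \emph{standard} if also $g_{10}=d_{10}=0$. There are $24$ standard strategies, including L1, L3, L4, and L7. Table~\ref{seven} lists seven of them. Put $\pi=1+r+\alpha$, and let $[x,S]$ denote a unit point mass.

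\begin{table}[h]
\caption{The seven strategies. All judge every cooperation as good, and all have $d_{00}=\mathrm B$, $d_{10}=\mathrm G$, $a_{00}=\mathrm C$, $a_{10}=\mathrm D$. The first index refers to the recipient. A window may be empty, and $1/0=\infty$.}
\label{seven}
\begin{tabular}{c|cccc|l}
\hline
 & $\theta=d_{01}$ & $\alpha=a_{01}$ & $\gamma=d_{11}$ & $a_{11}$ & window\\
\hline
L3 & B & C & G & D & $1<b/c<2+r$\\
L1 & B & C & B & C & $(2+r)/(1+r)<b/c<2+r$\\
L1$'$ & B & C & B & D & $1<b/c<(2+r)/(1+r)$\\
P1 & G & D & G & D & $2<b/c<1+r$\\
P2 & G & D & B & C & $2<b/c<1+r$\\
Q1 & G & C & G & D & $1+\max(r,\,r^{-1})<b/c<2+r$\\
Q2 & G & C & B & C & $1+\max(r,\,r^{-1}+r^{-2})<b/c<2+r$\\
\hline
\end{tabular}
\end{table}

\begin{proposition}\label{structure}
For a standard strategy, any sequence of equilibria with $m\to0$ satisfies, weakly,
\begin{equation}\label{weights}
\eps^{-1}x\,\phi\to[0,0]+(1+\alpha)[1,0]+r[1,1],\qquad
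\eps^{-1}S\,\phi\to[0,1]+r[1,1].
\end{equation}
In particular $v/\eps\to1$, $m/\eps\to1+\pi$, and $\delta=O(\eps)$. For the strategies in Table~\ref{seven}, every sequence of equilibria has $m\to0$.
\end{proposition}

The proof is in Appendix~\ref{A1}. The proposition says that a recipient who looks bad to one observer is bad in almost everyone's eyes with odds $\pi:1$. For a donor who considers itself bad, the odds are $r:1$.

\section{Invasion analysis}

\subsection{Reputations of mutants}

Rare mutants do not change $\phi$, but they form their own opinions of the wild-types, as in Ref.~\cite{FO23}. Attach to each wild-type the mutant's opinion $O$. If the mutant's opinions of the recipient and the donor are $O'$ and $O''$, then $O^+$ is Bernoulli with mean $\eps+\mu\nu_\M^A(O',O'')$. A \emph{view} is an invariant law of $(x,S,O)$ with marginal $\phi$. Views exist by the same fixed-point theorem. The wild-type's own view has $O$ Bernoulli$(x)$. We write $q=\P(O=1)$.

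A mutant donor meets recipients drawn from its view, and acts on $O$ and its self-reputation $S$. If $Z$ is a wild-type observer's opinion of the mutant, then $(Z,S)$ is a four-state Markov chain with positive transition probabilities. Let $m_\M$ and $\delta_\M$ be the stationary probabilities of $Z=1$ and of defection. The wild-type earns $u=(b-c)(1-\delta)$. The mutant is refused help with probability $\eta+(1-2\eta)a(m_\M,\tau)$, so
\begin{equation}\label{payoff}
u_\M-u=c(\delta_\M-\delta)-b\lambda(m_\M-m),\qquad \lambda=(1-2\eta)\{a(1,\tau)-a(0,\tau)\}.
\end{equation}
An equilibrium is \emph{uninvadable} if $u_\M\le u$ for every mutant and each of its views. It is \emph{strictly stable} if, in addition, equality holds only for the wild-type strategy or its mirror.

\subsection{Evolutionary stability against all third-order mutants}

\begin{theorem}\label{main}
Fix $b>c>0$ and $r\in[0,\infty)$, and let the error rates satisfy Eq.~\eqref{limit}.
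\begin{enumerate}
\item[(a)] Suppose that the wild-type is in Table~\ref{seven} and $b/c$ lies in its window. Then, from some point of the sequence on, every equilibrium is strictly stable. Its defection rate is $O(\eps)$.
\item[(b)] Suppose that $b/c$ is neither $2$ nor one of the endpoints in Table~\ref{seven}. If a deterministic third-order wild-type has a sequence of uninvadable equilibria with $\delta\to0$, then it or its mirror is in Table~\ref{seven}, and $b/c$ lies in its window.
\end{enumerate}
\end{theorem}

Appendix~\ref{A} proves the theorem for standard strategies, and Appendix~\ref{B} excludes all others. The seven strategies fall into three groups.

{\bf L3, L1, and L1$'$}: A bad donor who refuses a good recipient stays bad. The upper bound $2+r$ has a simple meaning. Refusing a recipient who looks bad saves $c$, but with probability $1/(2+r)$ the judgment is mistaken and costs $b$. L1$'$ uses the norm of L1, but ignores its self-reputation when it acts. These two action rules for the standing norm go back to Ref.~\cite{PB}. At $r=0$ a bad self-reputation is almost always noise, and only L3 and L1$'$ have nonempty windows.

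{\bf P1 and P2}: A second defection restores a good reputation, and a donor who considers itself bad uses this opportunity. That pays when its self-reputation is reliable, which requires $r>1$. Both strategies belong to the secondary sixteen~\cite{MH23}.

{\bf Q1 and Q2}: A second defection restores a good reputation, but donors decline the opportunity because their self-reputation may be wrong. The windows are nonempty for $r>(\sqrt5-1)/2$ and $r>1$, respectively.

\section{Conclusion and discussion}

Theorem~\ref{main} changes the picture obtained from ALLC and ALLD alone. Outside the exceptional values of $b/c$, none of L2 and L4--L8 sustains uninvadable, asymptotically full cooperation. For L1 this is possible only if $r>0$. In particular, the wider ranges found numerically for L2 and L5 in Ref.~\cite{FO24} do not yield stable full cooperation against general mutants when errors are rare.

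The window of L3 contains all the others. Hence the bound $b/c<2$ of Ref.~\cite{FO24} applies at $r=0$ to every deterministic third-order strategy, up to the boundary value. Action errors raise this bound to $2+r$. Every surviving norm judges all cooperation as good, and so uses each cooperative act to erase disagreement among observers.

The theorem concerns equilibria of the infinite-population equation with full observation and rare errors. It does not treat finite populations, stochastic wild-types, or mixtures of strategies, and it does not classify the exceptional values of $b/c$.

\appendix

\section{Analytical results}\label{A}

In both appendices we pass to subsequences whenever convenient.

\subsection{Equilibrium distribution}\label{A1}

\begin{proof}[Proof of Proposition~\ref{structure}]
Without an error, $S^+=1$ requires $X_0=S=1$. Thus $\tau\le\eps+\eta+m\tau$, and $\tau=O(\eps)$. After C we have $x^+\le\eps+xy$, and after D we have $|x^+-(1-x)|\le\eps+y$. For Lipschitz $f$ with $f(0)=0$, it follows that
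\[
\E f(x)=\E[xf(1-x)]+O(\eps+m^2).
\]
Taking $f=w$ gives $\E[x(1-x)^2]=O(\eps+m^2)$. Taking $f=xw$ then gives the same bound for $\E[x^2(1-x)]$, and hence for $v$. Taking $f=x$ gives $m=v+O(\eps+m^2)$. So $m$ and $\delta$ are $O(\eps)$.

To first order, $S^+=1$ comes from an assessment error after cooperation, or from an action error between good individuals. This proves the second limit in Eq.~\eqref{weights}. Any subsequential limit $\Xi$ of $\eps^{-1}x\phi$ satisfies, for continuous $F$,
\[
\int F\,d\Xi=F(0,0)+\int(1-x)F(1-x,0)\,d\Xi+rF(1,1)+\alpha F(1,0).
\]
The four terms come from cooperation, defection with $X_0=1$, action errors, and defection with $S=1$. The square of the map $F\mapsto(1-x)F(1-x,0)$ has norm at most $1/4$, so the solution is unique. The measure in Eq.~\eqref{weights} is a solution.

Now take a strategy in Table~\ref{seven}. If $\alpha=1$, then $S^+=1$ requires an error, so $\tau=O(\eps)$. In every case, therefore, defection with $X_0=0$ has probability $O(\eps)$, and $\delta\le m+O(\eps)$. Cooperation gives $x^+=\eps$, so
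\[
\E[1-x;\,x\ne\eps]\le\delta-(m-\eps)=O(\eps),
\]
and $v=O(\eps)$. Hence $m\le v+\gamma m^2+O(\eps)$. The only possible limits of $m$ are $0$ and, if $\gamma=1$, also $1$. For the four strategies with $\gamma=1$, the inequality $m>1/2$ gives $a(m,\tau)\le m$ and $\delta\le m$. Then $m\le\eps+\mu\delta<m$, which is impossible.
\end{proof}

\subsection{A calculation of payoffs}\label{A2}

We use the relative values of Markov decision theory~\cite{Put}, in the spirit of the dynamic optimization of Ref.~\cite{OI04}. Give the wild-type's chain $(Z,S)$ the reward $cA-b\lambda Z$. Let $H$ be its relative value function, with $H(0,0)=0$. Let $Q(Z,S)$ and $Q_\M(Z,S)$ be the expectations of $cA+H(Z^+,S^+)$ for the wild-type and the mutant. The Poisson equation is $-b\lambda Z+Q=H+c\delta-b\lambda m$. Averaging it over the mutant's stationary law and using Eq.~\eqref{payoff} gives
\begin{equation}\label{difference}
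u_\M-u=\E_\M[Q_\M-Q].
\end{equation}

Suppose that the wild-type is forgiving and $m\to0$. Then $\tau\to0$ and $\lambda\to1$. The limiting chain reaches $(0,0)$ within two steps, so $H\to h$, where
\[
h(Z,S)=c-b\quad\text{if }\alpha S=1,\qquad h(Z,S)=-bZ\quad\text{otherwise}.
\]
Describe a view by the signed measure $\rho$ with $\int F\,d\rho=\E[(O-x)F(x,S)]$. We evaluate Eq.~\eqref{difference} by changing first the view and then the donor's own rules. If the mutant is in state $(0,0)$ with probability tending to one, the change of view contributes
\begin{equation}\label{viewterm}
\int U\,d\rho+o\Big(\Big|\int x\,d\rho\Big|+\Big|\int(1-x)\,d\rho\Big|\Big),
\end{equation}
where
\[
U(x)=(1-x)\{c+h(1,d_{10})\}+x\{c+h(d_{10},d_{10})+bg_{10}\}
\]
is the limiting advantage of playing as if $O=1$ rather than $O=0$.

The invaders constructed below need no view, or have the wild-type's view, or satisfy $g^\M_{00}=g^\M_{01}=0$ and $g^\M_{10}\le1-\xi$ for a fixed $\xi>0$. In the last case, one update sends $q$ to at most $\eps+\delta+(1-\xi)q+q^2$. The compact convex set of laws with marginal $\phi$ and
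\begin{equation}\label{smallview}
q\le2(\eps+\delta)/\xi
\end{equation}
is therefore invariant once $\eps+\delta$ is small. We always choose a view in this set.

For the rest of this appendix the wild-type is standard and $m\to0$. Then $U(x)=c-b(1-x)$. Let $F$ be the continuous solution of
\begin{equation}\label{F}
F(x,S)=U(x)-(x+\alpha S)F(1-x,0).
\end{equation}
It is determined by $F(x,0)=\{U(x)-xU(1-x)\}/\{1-w(x)\}$. In particular,
\[
F(0,0)=c-b,\qquad F(1,0)=b,\qquad F(1,1)=b+\alpha(b-c).
\]

Give each entry an \emph{order} $\ell$. The entries $a_{ij}$ and $g_{ij}$ have order $i+j$. The entries $d_{00},d_{10},d_{01},d_{11}$ have orders $1,1,2-\alpha,2$. Let $\Delta$ denote a mutant entry minus the wild-type entry, and let $|\Delta|=\sum\eps^\ell|\Delta(\text{entry})|$, summed over the twelve entries. Call a sequence of mutants and views \emph{close} if $|\Delta|=o(\eps)$ and $q\to0$.

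Define $\Psi^A_{ij}$ as the limit of $\eps^{-\ell}\E[F(x^+,S^+);\text{context }(A,i,j)]$ for a wild-type observer, where $\ell$ is the order of $\nu^A_{ij}$. These limits are read from Eq.~\eqref{weights}. Each $\Psi^0_{ij}$ is a positive multiple of $c-b$, except possibly $\Psi^0_{11}$ when $(g_{11},a_{11})=(1,0)$, whose value we do not need. The others are
\begin{equation}\label{Psi}
\begin{aligned}
\Psi^1_{00}&=(1+\alpha)b+rF(1,1),\qquad \Psi^1_{10}=\pi(c-b),\\
\Psi^1_{01}&=\begin{cases}r(c-b)&(\alpha=1),\\ (1+r)b+(1+r+r^2+a_{11}r)F(\theta,0)&(\alpha=0),\end{cases}\\
\Psi^1_{11}&=(\pi+\alpha r)(c-b)+\pi(1+\alpha)F(\gamma,0)+a_{11}\pi rF(\gamma,\gamma).
\end{aligned}
\end{equation}
For example, take $\alpha=0$. Donors seen as bad have states $(0,0)$, $(1,0)$, $(1,1)$ with weights $1$, $1$, $r$. They defect against recipients seen as good at rates $1+r$, $1+r$, $a_{11}+r$, in units of $\eps$. Their new badness is $1$, $\theta$, $\theta$. This gives $\Psi^1_{01}$.

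For the donor's own decisions, weight $X=0,1$ by $(1,0)$ if $i=0$ and by $(1,\pi)$ if $i=1$. Weight $Z=0,1$ by $(1,0)$ if $j=0$ and by $(1,r)$ if $j=1$. Let $\Phi_{ij}(A,s)$ be the sum of $cA+h(\nu^A(X,Z),s)$ with the product weights, and let $N_{ij}$ be the total weight. Then $\Phi_{ij}(0,0)=0$, except that $\Phi_{11}(0,0)=-g_{11}\pi rb$, and
\begin{equation}\label{Phi}
\begin{aligned}
\Phi_{00}(1,0)&=c-b,&\Phi_{01}(1,0)&=(1+r)c-(1+\theta r)b,\\
\Phi_{10}(1,0)&=(1+\pi)c-b,\quad&\Phi_{11}(1,0)&=(1+\pi)(1+r)c-(1+\theta r+\gamma\pi r)b.
\end{aligned}
\end{equation}
If $\alpha=0$, there is no dependence on $s$. If $\alpha=1$, then
\begin{equation}\label{Phi1}
\Phi_{ij}(0,1)=N_{ij}(c-b),\qquad \Phi_{ij}(1,1)=N_{ij}(2c-b).
\end{equation}
Let $\Phi^\M_{ij}$ and $\Phi^{\mathrm W}_{ij}$ be the averages of $\Phi_{ij}$ over the intended action and intended self-assessment of the mutant and of the wild-type.

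\begin{lemma}\label{expansion}
For close mutants,
\[
u_\M-u=\sum_{A,i,j}\eps^{\ell}\,\Psi^A_{ij}\,\Delta\nu^A_{ij}
+\sum_{i,j}\eps^{i+j}(\Phi^\M_{ij}-\Phi^{\mathrm W}_{ij})+\alpha cr\eps\,\Delta d_{00}+o(|\Delta|).
\]
\end{lemma}

\begin{proof}
Given the states of the two parties, $O'$ and $O''$ are independent of each other, of $A$, and of the new state. Expanding the bilinear function $\nu^A$ in the stationarity equation gives
\[
\rho=\sigma+\rho\Lambda+O(\|\rho\|^2)
\]
in total variation. Here $\int f\,d\sigma=\mu\E[\Delta\nu^A(O',O'')f(x^+,S^+)]$, and
\[
\Lambda f(\omega)=\mu\E[f(x^+,S^+)\,\partial_1\nu^A(x,y)\mid\text{recipient}=\omega]
+\mu\E[f(x^+,S^+)\,\partial_2\nu^A(x,y)\mid\text{donor}=\omega].
\]
The other party's state tends to $(0,0)$ in probability. So for continuous $f$, the function $\Lambda f$ tends uniformly to $-(x+\alpha S)f(1-x,0)$. With absolute values on the derivatives, the limit is $(x+\alpha S)f(1-x,0)$. The weight $\zeta=1+x+2S$ satisfies
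\[
\zeta(x,S)-(x+S)\zeta(1-x,0)=1-x+x^2+Sx\ge3/4 .
\]
Integrating against $|\rho|$, and using $\|\rho\|\le q+m\to0$, yields $\|\rho\|=O(\|\sigma\|)$.

Contexts of order one have probability $O(q+\eps)$, and those of order two have probability $O(q(q+\eps))$. Thus $\|\sigma\|=o(q+\eps)$. Since $q\le m+\|\rho\|$, we obtain $\|\rho\|=o(\eps)$, $q=O(\eps)$, and then $\|\rho\|=O(|\Delta|)$. The mutant's contexts therefore have the same limiting weights as the wild-type's. By Eq.~\eqref{F}, $\int U\,d\rho=\int F\,d\sigma+o(|\Delta|)$. With Eq.~\eqref{viewterm}, this gives the first sum.

The transition probabilities of the mutant's own chain differ from the wild-type's by $o(\eps)$ from $(0,0)$, and by $o(1)$ from the other states. Those states have wild-type probability $O(\eps)$, and the limiting chain has a single recurrent state. So the stationary laws differ by $o(\eps)$. Consequently $(O,S)=(i,j)$ and $(X,Z)$ occur with probability $\eps^{i+j}$ times the weights defining $\Phi_{ij}$, up to $o(\eps^{i+j})$. The change of rules in rounds without an action error gives the second sum. Its error is $o(|\Delta|)$, because the assessment following the wild-type's intended action at $(i,j)$ has order $i+j$.

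Finally, an action error at $(0,0)$ contributes $\eta\{h(1,1)-h(1,0)\}\Delta d_{00}$ to leading order, which is the third term. Action errors elsewhere contribute $o(|\Delta|)$. For $d_{01}$ with $\alpha=0$, this uses that $h$ does not depend on $S$.
\end{proof}

\subsection{Necessity among standard strategies}

Proposition~\ref{reduction} in Appendix~\ref{B} reduces Theorem~\ref{main}(b) to a standard wild-type with $m\to0$, and with $b>2c$ if $\theta=0$. We apply Lemma~\ref{expansion} to mutants that change one entry. An entry of order one is moved by $\sqrt\eps$, and an entry of order two is reversed.

Changing $a_{10}$ shows that $b/c\le1+\pi$. If $\theta=0$, changing $a_{01}$ shows that $b/c\le1+r$ when $\alpha=1$, and that $b/c\ge1+r$ when $\alpha=0$. Endpoints are excluded, so $b/c<2+r$ in all cases.

Suppose that $g_{11}=1$. If $a_{11}=1$, reversing $g_{11}$ pays, since $\Psi^0_{11}<0$. If $a_{11}=0$, reversing $a_{11}$ gains $\Phi_{11}(1,\gamma)-\Phi_{11}(0,1)$. For $\alpha=0$ this is at least $(1+r)\{(1+\pi)c-b\}>0$. For $\alpha=1$ it equals $N_{11}c$ or $(N_{11}-1)b$, and is again positive. Hence $g_{11}=0$.

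Now $a_{11}=1$ requires $\Phi_{11}(1,\gamma)\ge0$, and $a_{11}=0$ requires $\Phi_{11}(1,\gamma)\le0$. If $\gamma=0$, this quantity is at least $(1+r)\{(1+\pi)c-b\}>0$, so $a_{11}=1$. Three cases remain.

{\bf Case $\theta=1$}: For $\gamma=0$ we obtain L3. For $\gamma=1$, the quantity $\Phi_{11}(1,1)$ has the sign of $(2+r)c-(1+r)b$. We obtain L1$'$ and L1 with their windows.

{\bf Case $\theta=0$, $\alpha=1$}: For $\gamma=0$ we obtain P1. For $\gamma=1$, Eq.~\eqref{Phi1} forces $a_{11}=0$, which is P2.

{\bf Case $\theta=0$, $\alpha=0$}: Reversing $d_{01}$ shows that $\Psi^1_{01}\le0$. This means $r>0$ and
\[
b/c\ge1+r^{-1}\quad(a_{11}=1),\qquad b/c\ge1+r^{-1}+r^{-2}\quad(a_{11}=0).
\]
We obtain Q1 and Q2 with their windows. The remaining choice, $\gamma=a_{11}=1$, requires
\[
1+\max(r,r^{-1})\le\frac bc\le\frac{(2+r)(1+r)}{1+r+r^2}.
\]
The right side never exceeds the left side, so $b/c$ would be an excluded endpoint. This proves Theorem~\ref{main}(b). \qed

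\subsection{Sufficiency}

Take a strategy in Table~\ref{seven} with $b/c$ in its window. Then $b>(2-\theta)c$, and $\Gamma_*:=(1+\pi)c-b>0$. Consider any sequence of equilibria, mutants, and views with $u_\M\ge u$. Replacing the mutant by its mirror if necessary, assume $q\le1/2$. It suffices to show that eventually $\Delta=0$ and $u_\M=u$.

{\bf Step 1. The mutant rarely defects}: For the mutant donor, let $D_z=\P(A=1,X=0,Z=z)$. Then
\[
m_\M=\eps+\mu\{D_0+\theta D_1+\gamma\P(A=1,X=Z=1)\}.
\]
Since $D_1\le m_\M$, we have $\delta_\M\le(2-\theta)m_\M/\mu+m$. Equation~\eqref{payoff} and $b>(2-\theta)c$ now give $m_\M=O(\eps)$ and $\delta_\M=O(\eps)$. Thus $u_\M-u=W_\M-W+O(\eps^2)$, where
\[
W_\M=c\,\P(A=1,X=1)-(b-c)D_0+(c-\theta b)D_1
\]
and $W$ is the same expression for the wild-type. By Proposition~\ref{structure},
\begin{equation}\label{W}
W/\eps\to\Gamma_*-(b-c)r+\alpha\{(1+r)c-b\}.
\end{equation}

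{\bf Step 2. A first-order bound}: Call a self-reputation $s^*$ of the mutant \emph{active} if $f=\P(\text{intend D}\mid S=s^*)$ stays bounded away from zero. Then $\P(S=s^*)=O(\eps)$, so there is at most one active value. Along a subsequence, the corresponding probability tends to zero for every other value. If none is active, set $f=0$ and regard $S\ne s^*$ as always true. Define
\begin{gather*}
p=\P(\text{intend D},\,S\ne s^*\mid O=1),\qquad e\eps=\P(\text{intend D},\,S\ne s^*,\,O=0),\\
q_k\eps=\P(O=1,X=k),\qquad y_k\eps=\P(Z=k,S=s^*).
\end{gather*}
Then $e=O(1)$ and $pq=O(\eps)$. Since $q\le1/2$, intended defection with $O=0$, $S\ne s^*$, and $X=1$ has probability $O(\eps^2)$. Hence
\begin{equation}\label{WM}
W_\M/\eps=\Gamma-(b-c)(r+e)+f\{(c-\theta b)y_1-(b-c)y_0\}+o(1),
\end{equation}
where $\Gamma=p\{cq_1-(b-c)q_0\}$. Assessment errors give $q_0\ge1-o(1)$. Cooperating wild-types have $x=\eps$ exactly, so $q_1\le q+\pi+o(1)$. Therefore $\Gamma\le p\Gamma_*+o(1)$.

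If $s^*$ exists, assessment errors also give $y_0\ge1-o(1)$. For $\theta=1$, the term containing $f$ is then bounded above by a negative constant. So for $\theta=1$ there is no active value.

Suppose that $\theta=0$ and $s^*$ exists. Let $k$ be the probability of intending the self-reputation $s^*$ after defecting with $O=1$ and $S\ne s^*$. Let $\kappa$ be the probability, given $S=s^*$, of intending D and then intending $s^*$ again. Defection with $X=0$ reverses $Z$. Counting the arrivals at $(1,s^*)$ and $(0,s^*)$ gives
\[
y_1\le r+e+kpq_0+\kappa y_0+o(1),\qquad y_0\ge1+kpq_1+\kappa y_1-o(1).
\]
Because $b>2c$, all $t_0,t_1\ge0$ satisfy $ct_0-(b-c)t_1\le-\{ct_1-(b-c)t_0\}$. Applying this to $(q_0,q_1)$ and $(y_0,y_1)$ gives
\[
(1+\kappa)\{cy_1-(b-c)y_0\}\le(1+r)c-b+ce-k\Gamma+o(1).
\]
With $\tilde f=f/(1+\kappa)\in[f/2,1]$, we obtain
\begin{equation}\label{WM2}
W_\M/\eps\le(1-\tilde fk)\Gamma-(b-c)r-(b-2c)e+\tilde f\{(1+r)c-b\}+o(1).
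\end{equation}
In the windows with $\theta=0$, the quantity $(1+r)c-b$ is positive if $\alpha=1$ and negative if $\alpha=0$.

Compare Eqs.~\eqref{WM} and \eqref{WM2} with Eq.~\eqref{W}. In all cases, $u_\M\ge u$ forces $\Gamma\to\Gamma_*$ and $e\to0$. Moreover, $s^*$ exists exactly when $\alpha=1$, and then $f\to1$ and $\kappa\to0$.

{\bf Step 3. The mutant is close}: The limit $\Gamma\to\Gamma_*$ implies $p\to1$, $q=O(\eps)$, $q_0\to1$, and $q_1\to\pi$. Let $T$ indicate that a wild-type has $x>1/2$. By Eq.~\eqref{weights},
\[
\P(O=1,T=0)=\eps+o(\eps),\qquad \P(O=0,T=1)=o(\eps).
\]
Assessment errors alone account for a disagreement of $\eps$. So the mutant's intended assessment differs from $T^+$ with probability $o(\eps)$.

The context $(0,0,0)$ occurs with $T^+=0$ with probability $1-o(1)$. Each of the contexts $(0,1,0)$, $(0,0,1)$, $(1,0,0)$, $(1,1,0)$ occurs, with $T^+$ equal to the wild-type's entry, with probability at least $(1-o(1))\eps$. Hence $\Delta g_{00}=o(\eps)$, and $\Delta g_{10},\Delta g_{01},\Delta d_{00},\Delta d_{10}\to0$.

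It follows that the mutant has $\P(S=1)\to0$, so $s^*=1$ if it exists. The limits in Step 2 now give $\Delta a_{00}=o(\eps)$ and $\Delta a_{10},\Delta a_{01}\to0$. If $\alpha=1$, they also give $\Delta d_{01}\to0$. Thus the mutant is close.

{\bf Step 4. Close mutants lose}: In the stated windows, Eq.~\eqref{Psi} shows that $\Psi^A_{ij}$ is negative when $\nu^A_{ij}=0$ and positive when $\nu^A_{ij}=1$. For $\Psi^1_{11}$ with $\gamma=1$, use $\pi\ge r$.

By Eqs.~\eqref{Phi} and \eqref{Phi1}, the wild-type's choice maximizes each $\Phi_{ij}$, and the other action is strictly worse for either $s$. Two checks go beyond the inequalities defining the windows. They are
\[
(3+r)c<(1+r)b\quad\text{for P2},\qquad (2+r)(1+r)c<(1+r+r^2)b\quad\text{for Q2}.
\]
Both hold because these windows require $r>1$ and $b>2c$.

Finally, $\Delta d_{00}\le0$. Lemma~\ref{expansion} therefore gives $u_\M-u\le-C|\Delta|$ eventually, for a constant $C>0$. So $\Delta=0$ and $u_\M=u$, which proves Theorem~\ref{main}(a). \qed

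\section{Detailed calculation: exclusion of the other strategies}\label{B}

\begin{proposition}\label{reduction}
Let $b\ne2c$, and suppose that a deterministic wild-type has uninvadable equilibria with $\delta\to0$. After passing to a subsequence and possibly to the mirror, $m\to0$, the strategy is standard, and $b>2c$ if $\theta=0$.
\end{proposition}

\subsection{Preliminaries}

The first step parallels the public case~\cite{MH23}. Assume that $m$ and $\tau$ converge. Let $m_{\mathrm C}$ and $m_{\mathrm D}$ be the values of $m_\M$ for ALLC and ALLD. Resistance to ALLD requires
\begin{equation}\label{ALLD}
b\lambda(m_{\mathrm D}-m)\ge c-o(1).
\end{equation}
The affine function $a(\cdot,\lim\tau)$ is therefore nonconstant. It is nonnegative and vanishes at $\lim m$, so $\lim m\in\{0,1\}$. We take the mirror if needed, so that $m\to0$. Then $g_{00}=0$, and $\lambda\to\lambda_0=\lim a(1,\tau)\ge c/b$.

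If $d_{00}=\theta=0$, then $m_{\mathrm D}\to0$. If $d_{00}=1$ and $\theta=0$, then $m_{\mathrm D}\to1/2$. By Eq.~\eqref{ALLD} and $b\ne2c$,
\begin{equation}\label{theta}
\theta=0\quad\Longrightarrow\quad d_{00}=1\ \text{ and }\ b>2c .
\end{equation}
We also use the \emph{coin tosser}, which defects with probability $1/2$ regardless of reputations. It invades whenever its $m_\M$ tends to zero.

Call $x$, $y$, $x+y-2xy$, and their complements \emph{parity functions}.

\begin{lemma}\label{facts}
(i) If $g_{10}=1$ or $g_{01}=1$, then $\eps=o(v)$.
(ii) The entries $g_{10}$ and $g_{01}$ are not both $1$.
(iii) The functions $g$ and $d$ are not both parity functions. If $g=y$, then neither $d\ge x$ nor $d\ge y$ holds identically.
\end{lemma}

\begin{proof}
(i) After C, we have $x^+\ge\eps+\mu x(1-y)$, or the same bound with $x$ and $y$ exchanged. Both $x$ and $y$ tend to zero in probability, and $\delta\to0$. Induction gives $\P(x\ge n\eps/2)\to1$ for every fixed $n$. Hence $v/\eps\to\infty$.

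(ii) Otherwise $x^+>\max(x,y)$ after C whenever $x,y<1/2$. A median $t$ of $x$ would satisfy $\P(x^+>t)\ge3/4-o(1)$, a contradiction.

(iii) For parity functions, $|1-2x^+|\le\mu\max(|1-2x|,|1-2y|)$. Taking essential suprema gives $x=1/2$ almost surely. In the second situation, $x^+\ge\eps+\mu\min(x,y)$, and taking essential infima gives $x\ge1/2$. Both contradict $m\to0$.
\end{proof}

\subsection{Cooperation restores a good reputation: $g_{01}=0$}

Here $\tau\to0$, so $a_{00}=0$, $a_{10}=1$, and $\lambda_0=1$. Also $d_{00}=1$, since otherwise the coin tosser invades.

Suppose that $\theta=\alpha=1$. Take the mutant that changes only $a_{01}$, with the wild-type's view. Its relative values tend to $-bZ$. Equation~\eqref{difference}, with the two strategies exchanged, gives $u-u_\M=\tau(c-b+o(1))<0$. So the wild-type is forgiving. By Eq.~\eqref{theta}, $b>(1+\alpha)c$. We exclude the three nonstandard values of $(g_{10},d_{10})$.

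{\bf Case 1. $g_{10}=0$, $d_{10}=1$}: Every defection by a donor with $Z=0$ is judged bad. Thus
\[
m\ge\eps+\mu(1-\eta)\,m\,(1-m-\tau),
\]
which gives $\eps=o(m)$. Without an error, $S^+=1$ requires $X_0=1$, so $\tau\le m+O(\eps)$. Since $m_{\mathrm C}=O(\eps)$, ALLC gains at least $\{b-(1+\alpha)c-o(1)\}m>0$.

In the next two cases, $\eps=o(v)$ by Lemma~\ref{facts}. The mutant changes only $g_{10}$, from $1$ to $1-\xi$, and has a view satisfying Eq.~\eqref{smallview}. It applies this entry to itself only after an action error. Its gain is therefore Eq.~\eqref{viewterm} plus $O(\eps)$.

{\bf Case 2. $g_{10}=d_{10}=1$}: Take $\xi=1$. Attach to a wild-type its three reputations $(S,O,Z)$, and call it \emph{split} if they are not all equal. Let $p_s$ be the probability of this. For a recipient, include $X_0$ as well, so that it is split with probability at most $2p_s$.

Call an interaction exceptional if an error affects the action or one of the three assessments, or if one party is split and the other is not all-zero. This has probability $n=O(\eps)+o(p_s)$. In other interactions:
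\begin{itemize}
\item If neither party is split, the three assessments share one context. It is not $(0,1,0)$, so the outcome is not split.
\item If the donor is split and the recipient is all-zero, then $S^+=0$. If moreover $S=0$, the outcome is all-zero.
\item If the recipient is split and the donor is all-zero, the outcome is $(1,1,1)$ for $X_0=1$ and $(0,0,X)$ for $X_0=0$.
\end{itemize}
Split individuals with $S=1$ thus have probability at most $n$. Outside an event of probability $2n$, a split outcome equals $(0,0,1)$ and requires $X_0=0$, $X=1$. Hence $p_s\le v+2n$, so $n=o(v)$. Also
\[
\P(O=1,Z=0)=o(v),\qquad \P(O=0,Z=1)\le v+o(v).
\]
This means $\int(1-x)\,d\rho=-v+o(v)$ and $-o(v)\le\int x\,d\rho\le v$. Here $U(0)=(1+\alpha)c-b<0$ and $U(1)=(1+\alpha)c>0$. The mutant gains at least $(|U(0)|-o(1))v>0$.

{\bf Case 3. $g_{10}=1$, $d_{10}=0$}: As in Appendix~\ref{A1}, $\tau=O(\eps)$. Thus $q=O(m)$ for each fixed $\xi\in(0,1]$. Define
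\[
Kf(x,O)=(1-x)\{\xi f(x,0)+(1-\xi)f(x,O)\}+xf(1-x,1-O).
\]
This is the update for an all-zero donor without errors. The donor's reputations matter only through products with $x$ or $O'$. So $\E[Kf-f]=O(m^2+\eps)$ for Lipschitz $f$. Taking $f=x$ gives $m=(2+o(1))v$, and therefore
\begin{equation}\label{K}
\E[Kf-f]=o(v).
\end{equation}

We first show that $\E[w(x)(1-2x)^2]/v$ stays bounded away from zero. Suppose that it tends to zero. Let $I=\{x:1/8\le|x-1/2|\le3/8\}$. Then $\P(x\in I)=o(v)$, whereas each fixed neighborhood of $1/2$ eventually has probability at least $v$. Choose a Lipschitz $\psi\ge0$, symmetric about $1/2$ and supported in $I$, with $\psi(1/4)=1$.

After either action, $x^+$ is within $y+\eps$ of $x$ or $1-x$. So recipients in $I$ contribute at least $\E\psi(x)-O(m)\P(x\in I)$ to $\E\psi(x^+)$. By Lemma~\ref{facts}(iii), one of $g(\frac12,\frac12)$ and $d(\frac12,\frac12)$ is $1/4$ or $3/4$. Pairs near $(\frac12,\frac12)$ with $S=0$ take each action with probability near $1/2$. They contribute a further positive multiple of $v^2$. Since $m\P(x\in I)=o(v^2)$, this contradicts stationarity.

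Now put $\Theta=1-(2-\xi)w\in[1/2,1]$ and $\chi(x)=x^2/\Theta$. For smooth $f(x)$, direct substitution gives
\[
(K-1)\{f\cdot(O-\chi)\}=-(Lf)(O-\chi)+(K-1)(\xi wf/\Theta),
\]
where $Lf(x)=\{1-(1-\xi)(1-x)\}f(x)+xf(1-x)$. On the pair $(f(x),f(1-x))$, the map $L$ has determinant $\xi\Theta>0$. We may therefore solve $Lf=U$ with $f$ smooth. Equation~\eqref{K} gives $\E[U(O-\chi)]=o(v)$.

Here $U=c-b(1-2x)$ and $\chi-x=-(w/\Theta)(1-2x+\xi x)$. Applying Eq.~\eqref{K} to $U(\chi-x)$, we find
\[
\int U\,d\rho=\E\Big[\frac w\Theta\{(b-c)(1-2x)^2-2c\xi w\}\Big]+o(v)
\ge(b-c)\E[w(1-2x)^2]-c\xi v-o(v).
\]
For a small fixed $\xi$, this is at least a positive multiple of $v$. The remainder in Eq.~\eqref{viewterm} is $o(v)$, so the mutant invades.

Thus $g_{01}=0$ forces the wild-type to be standard.

\subsection{Cooperation leaves a bad reputation unchanged: $g_{01}=1$}

We show that this is impossible. By Lemma~\ref{facts}, $\eps=o(v)$, and $g$ is $y(1-x)$ or $y$.

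At most one self-reputation $s^*$ has $a(0,s^*)=1$. Let $t=\P(S=s^*)$, with $t=0$ if there is none, in which case $S\ne s^*$ is always true. Then $t\to0$, and $\lambda_0=1$ if $s^*$ exists. The self-reputation is a two-state Markov chain. Each switching probability is $1-o(1)$, or $m+O(\eps)$, or of exact order $\eps$. Since $t\to0$, one of the following holds.
\begin{itemize}
\item[(I)] There is no $s^*$, or it is entered only through errors. Then $t=O(\eps/m)$.
\item[(II)] The state $s^*$ is entered by defecting with $X_0=1$, and left by defecting with $X_0=0$. Then $t=(1+o(1))m$ and $t\ge m-O(m^2)$.
\end{itemize}
By Eq.~\eqref{payoff}, ALLC gains
\begin{equation}\label{ALLC}
b\lambda(m-m_{\mathrm C})-c(\lambda m+t)+o(m).
\end{equation}
Let $J_+$ and $J_-$ be the probabilities that a wild-type observer intends to change its opinion of the donor from $0$ to $1$, and from $1$ to $0$. Stationarity gives
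\begin{equation}\label{balance}
J_--J_+=\eps(1-2m)/\mu .
\end{equation}

{\bf Case 4. $d_{00}=0$}: By Eq.~\eqref{theta}, $\theta=1$. Without an assessment error, opinions change only when the recipient is considered bad. Hence (I) holds, and $J_-\le m^2$. Each switching probability of $S$ is $(1+o(1))m$ or $(1+o(1))\eps$, so $\lambda_0\in\{1/2,1\}$.

If $g=y$, Lemma~\ref{facts}(iii) leaves only $d=y(1-x)$. Then $m_{\mathrm D}=O(\eps/m)\to0$, contradicting Eq.~\eqref{ALLD}.

If $g=y(1-x)$ and $d_{10}=0$, the coin tosser has $m_\M=O(\eps/m)\to0$ and invades.

If $g=y(1-x)$ and $d_{10}=1$, then $J_+\ge(\lambda_0-o(1))\E x^2\ge(\lambda_0-o(1))m^2$. Equation~\eqref{balance} gives $\eps\le(1-\lambda_0+o(1))m^2$. It follows that $t=o(m)$ and
\[
m_{\mathrm C}\le(1+o(1))\eps/m\le(1-\lambda_0+o(1))m .
\]
ALLC gains at least $\lambda_0(b\lambda_0-c-o(1))m$. This is positive, because $b\lambda_0\ge c$ and $b\notin\{c,2c\}$.

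{\bf Case 5. $d_{00}=1$}: Let $\mathcal B=\{Z=1,\,S\ne s^*\}$. Leaving $\mathcal B$ requires $X=1$, $X_0=1$, or an error. So the flow out of $\mathcal B$, and hence the flow into it, is $O(m^2)$.

Under (I), defections with $X_0=1$, $X=Z=0$, and $S\ne s^*$ enter $\mathcal B$ at rate $(\lambda_0-o(1))v$. Thus $v=O(m^2)$.

Under (II), a donor with $S=s^*$ who meets $X=X_0=0$ enters $\mathcal B$ if $Z=0$, and also if $Z=\theta=1$. Therefore $\theta=0$ and
\begin{equation}\label{II}
\P(Z=0,S=s^*)=O(m^2).
\end{equation}
Consequently $\P(\mathcal B)=m-t+O(m^2)=O(m^2)$. Again $v\le\P(\mathcal B)+\P(Z=0,S=s^*)=O(m^2)$.

In both situations $\eps=o(m^2)$. If $g=y(1-x)$, then $m_{\mathrm C}=O(\eps/m)=o(m)$. By Eq.~\eqref{ALLC}, ALLC gains $\lambda_0(b-c+o(1))m$ under (I), and $(b-2c+o(1))m$ under (II). Both are positive, the second by Eq.~\eqref{theta}.

It remains to treat $g=y$. Lemma~\ref{facts}(iii) leaves $d=1-xy$ and $d=(1-x)(1-y)$. In the first case $\theta=1$, so (I) holds. Defections with $X_0=1$ and $Z=0$ then enter $\mathcal B$ at rate $(\lambda_0-o(1))m$, a contradiction.

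{\bf Case 6. $g=y$, $d=(1-x)(1-y)$}: This is the last possibility from Case 5. Under (II), defections with $X_0=X=1$ would lead to $Z=0$, $S=s^*$ at rate $(1-o(1))m$, contradicting Eq.~\eqref{II}. So (I) holds. Since $d(0,s)=1-s$, we have $t=O(\eps)$.

No self-reputation $s$ has $a(0,s)=a(1,s)=0$. Such a state would be left only through errors, so its probability would be bounded below. The flow into $\{S=s,Z=1\}$ would then be at least a multiple of $\eps$, while the flow out would be $O(\eps m)$.

Thus donors with $S\ne s^*$ intend the action $X_0$. We get $J_+=(1+o(1))v$ and $J_-=m^2+O(\eps)$. By Eq.~\eqref{balance},
\begin{equation}\label{vm}
v=(1+o(1))m^2 .
\end{equation}

Two observers can disagree about the donor only after an error or an earlier disagreement, so $w(x^+)\le\eps+w(x)+w(y)$. The event $S^+=s^*$ requires an error, or else $S=s^*$ and $X_0=1$. Hence
\[
\E[w;S=s^*]\le O(\eps v)+m\,\E[w;S=s^*],
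\]
and this expectation is $O(\eps v)$.

For $f=w$ and for $f=xw$, we have $f(\eps+\mu z)\ge(1-\eps)^3f(z)$. In the stationarity equation for $\E f$, keep only donors with $S\ne s^*$, and separate C from D. This gives
\begin{equation}\label{last}
m\,\E f+O(\eps v)\ge(1-o(1))\,\E\big[x\,f\big((1-x)(1-y)\big);\,S\ne s^*\big].
\end{equation}
Put $V=\E[x^2(1-x)]$. With $f=w$, the right side is at least $(1-o(1))V$. So $V\le(1+o(1))mv$.

With $f=xw$, the integrand on the right is
\[
w(x)^2(1-y)^2+x(1-x)^3\,y(1-y)^2 .
\]
We have $\E w^2\ge v^2$, $\E[x(1-x)^3]\ge v-2V$, and $\E[y(1-y)^2]=v-V$. Since $V=o(v)$ and $\eps=o(v)$, Eq.~\eqref{last} gives $mV\ge(2-o(1))v^2$. But the previous bound and Eq.~\eqref{vm} give $mV\le(1+o(1))v^2$. This contradiction completes the proof of Proposition~\ref{reduction}. \qed

\begin{thebibliography}{99}
\bibitem{NS} M. A. Nowak and K. Sigmund, Evolution of indirect reciprocity, Nature \textbf{437}, 1291 (2005).
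\bibitem{OI04} H. Ohtsuki and Y. Iwasa, How should we define goodness? Reputation dynamics in indirect reciprocity, J. Theor. Biol. \textbf{231}, 107 (2004).
\bibitem{OI06} H. Ohtsuki and Y. Iwasa, The leading eight: social norms that can maintain cooperation by indirect reciprocity, J. Theor. Biol. \textbf{239}, 435 (2006).
\bibitem{MH23} Y. Murase and C. Hilbe, Indirect reciprocity with stochastic rules, arXiv:2303.01373 (2023).
\bibitem{GHM} N. E. Glynatsi, C. Hilbe, and Y. Murase, Exact conditions for evolutionary stability in indirect reciprocity under noise, arXiv:2509.08006 (2025).
\bibitem{Hilbe} C. Hilbe, L. Schmid, J. Tkadlec, K. Chatterjee, and M. A. Nowak, Indirect reciprocity with private, noisy, and incomplete information, Proc. Natl. Acad. Sci. USA \textbf{115}, 12241 (2018).
\bibitem{FO22} Y. Fujimoto and H. Ohtsuki, Reputation structure in indirect reciprocity under noisy and private assessment, arXiv:2203.12898 (2022).
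\bibitem{FO23} Y. Fujimoto and H. Ohtsuki, Evolutionary stability of cooperation in indirect reciprocity under noisy and private assessment, arXiv:2302.03265 (2023).
\bibitem{FO24} Y. Fujimoto and H. Ohtsuki, Evolutionary stability of cooperation by the leading eight norms in indirect reciprocity under noisy and private assessment, arXiv:2310.12581 (2023).
\bibitem{MH24a} Y. Murase and C. Hilbe, Indirect reciprocity under opinion synchronization, arXiv:2409.05551 (2024).
\bibitem{MH24b} Y. Murase and C. Hilbe, Computational evolution of social norms in well-mixed and group-structured populations, Proc. Natl. Acad. Sci. USA \textbf{121}, e2406885121 (2024).
\bibitem{PKH} C. Perret, M. Krellner, and T. A. Han, The evolution of moral rules in a model of indirect reciprocity with private assessment, Sci. Rep. \textbf{11}, 23581 (2021).
\bibitem{PB} K. Panchanathan and R. Boyd, A tale of two defectors: the importance of standing for evolution of indirect reciprocity, J. Theor. Biol. \textbf{224}, 115 (2003).
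\bibitem{Put} M. L. Puterman, \emph{Markov Decision Processes} (Wiley, New York, 1994), Chap.~8.
\end{thebibliography}

\end{document}
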